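\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\newcommand{\myparagraph}[1]{\par\smallskip\par\noindent{\bf #1:~}}

\begin{document}

\title{A Simpler Proof of the Feasibility-Factor Bound for Makespan on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit makespan minimization on $m$ unrelated machines. Suppose that every job takes time at most $T$ on at least $hm$ machines, and that the standard linear relaxation has a solution of makespan at most $T$ and average load at most $L$. Arad, Mordechai and Shachnai showed that a schedule of makespan at most $\min\{T+L/h,\,2T\}$ can then be found in polynomial time. Their proof applies the Shmoys--Tardos rounding and then repairs its output.

We give a short, self-contained proof that needs neither step. When $L/h\le T$, it suffices to raise the machine capacities in the relaxation to $T+L/h$, take an extreme point of minimum total load, and place its split jobs greedily. When $L/h>T$, the classical bound of $2T$ follows from the same extreme point lemma and Hall's theorem.

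For the restricted assignment problem, we observe that list scheduling attains their bound of $p_{max}+L/h$ in $O(mn)$ time.
\end{abstract}

\section{Introduction}

An instance of scheduling on unrelated machines consists of $n$ jobs, $m$ machines, and a processing time $p_{ij}\ge 0$, possibly infinite, for each machine $i$ and job $j$. A schedule places every job on one machine. The load of a machine is the total processing time of its jobs, and the goal is to minimize the largest load, called the makespan. Lenstra, Shmoys and Tardos \cite{LST90} gave a $2$-approximation algorithm, and showed that any ratio below $3/2$ is NP-hard to achieve.

Arad, Mordechai and Shachnai \cite{AMS14} found that one can do better when each job has many machines to choose from. Suppose that some schedule has makespan $T$ and average load $L$, and that every job takes time at most $T$ on at least an $h$ fraction of the machines. Then their algorithm achieves makespan at most $\min\{T+L/h,\,2T\}$. In this paper we derive their theorem from two elementary counting arguments.

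\subsection{Prior Work}

The proof in \cite{AMS14} has two stages. The first invokes the rounding theorem of Shmoys and Tardos \cite{ST93} for the generalized assignment problem. That rounding sorts the jobs on each machine, packs their fractions into unit-size sub-machines, and takes a minimum-cost matching of jobs to sub-machines. Its analysis uses the integrality of the bipartite matching polytope to preserve the total load, and compares consecutive sub-machines to bound each individual load. The second stage counts overloaded and underloaded machines, matches the former to the latter by Hall's theorem, and moves one job along each matched pair. Mordechai's thesis \cite{M15} follows the same route. We know of no other proof.

Extreme points of the assignment relaxation have long been known to split few jobs. Benders and van Nunen \cite{BN83} bounded the number of split jobs by the number of fully loaded machines. With Beulens \cite{NBB83}, they also considered how much capacity makes such a solution easy to complete. Potts \cite{P85} used a count of split jobs for makespan minimization, and Lenstra et al.\ \cite{LST90} showed that these jobs can be matched to distinct machines. Rounding an extreme point of a weakened program, with some jobs placed outside its support, also appears in recent work on malleable scheduling \cite{Mal26}.

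\subsection{Our Contribution}

In Section~\ref{sec:general} we prove the main theorem of \cite{AMS14} in full, including the polynomial running time. For $L/h\le T$, which covers every case in which the theorem improves on $2T$, the only outside fact we use is that an optimal extreme point of a linear program can be computed in polynomial time. There are no sub-machines, no matching theorem and no repair stage. For $L/h>T$ the statement is that of \cite{LST90}, and we reprove it in a few lines using Hall's theorem.

In Section~\ref{sec:restricted} we note that the second theorem of \cite{AMS14}, on restricted assignment, follows from Graham's list scheduling argument \cite{G66}.

\myparagraph{Techniques}
The usual approach solves the relaxation with capacity $T$ and leaves all of the permitted excess to the rounding. We instead give the excess $L/h$ to the linear program. If $L/h\le T$, a full machine then has load at least $2L/h$, so it counts {\em twice} when we bound by averaging the number of machines with load above $L/h$. Each full machine thus guarantees, for every job, one more usable machine of load at most $L/h$. An extreme point has no more split jobs than full machines, so all split jobs find room.

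The threshold $L/h$ and the averaging argument are adapted from \cite{AMS14}, and the extreme point lemma is classical. Our contribution is the observation that, once the capacity is raised, these two ingredients prove the theorem by themselves.

\section{Preliminaries}

Fix $T,L>0$. All finite input numbers are rational. As in \cite{AMS14}, machine $i$ is {\em legal} for job $j$ if $p_{ij}\le T$, and the {\em feasibility factor} is
\[
h=h(T)=\frac1m\,\min_j\,|\{i: p_{ij}\le T\}| .
\]
A {\em fractional assignment} $x$ has an entry $x_{ij}\ge0$ for each legal pair $(i,j)$, and satisfies $\sum_i x_{ij}=1$ for every job $j$. The {\em load} of machine $i$ is $\delta_i(x)=\sum_j p_{ij}x_{ij}$. Both sums range over legal pairs only. A job is {\em split} if at least two of its entries are positive.

We call the pair $(T,L)$ {\em feasible} if some fractional assignment $x$ satisfies
\[
\delta_i(x)\le T\quad\mbox{for all } i,
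\qquad\mbox{and}\qquad
\sum_i\delta_i(x)\le mL .
\]
This is the hypothesis of \cite{AMS14}, that the relaxation with makespan $T$ and average load $L$ has a solution. It implies $h>0$. It can be tested by linear programming, and if it fails, then no schedule has makespan at most $T$ and average load at most $L$.

\section{Direct Rounding for General Instances}
\label{sec:general}

\subsection{Extreme Points of the Relaxation}

For a {\em capacity} $C\ge T$, consider the following linear program over fractional assignments:
\[
LP(C):\qquad \mbox{minimize }\ \sum_i\delta_i(x)
\quad\mbox{subject to}\quad \delta_i(x)\le C\ \mbox{ for } i=1,\dots,m .
\]
Legality always refers to $T$, whatever the value of $C$. Machine $i$ is {\em full} in $x$ if $\delta_i(x)=C$. The next lemma is a form of the classical count in \cite{BN83,LST90}.

\begin{lemma}
\label{lem:extreme}
Let $x$ be an extreme point of $LP(C)$, and let $S$ be a set of split jobs. Then at least $|S|$ full machines $i$ have $x_{ij}>0$ for some $j\in S$.
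\end{lemma}

\begin{proof}
Let $N$ be the set of these full machines, and suppose that $|N|<|S|$. Take an unknown $d_{ij}$ for each positive entry $x_{ij}$ with $j\in S$, and set all other entries of $d$ to zero. There are at least $2|S|$ unknowns, so the $|S|+|N|$ equations
\[
\sum_i d_{ij}=0\quad (j\in S),\qquad\qquad \sum_j p_{ij}d_{ij}=0\quad (i\in N)
\]
have a solution $d\ne0$. Moving from $x$ along $d$ changes only positive entries, and preserves the sum for every job and the load of every full machine. Hence $x+\varepsilon d$ and $x-\varepsilon d$ are both feasible for small $\varepsilon>0$, so $x$ is not an extreme point.
\qed
\end{proof}

\subsection{Approximation Algorithm}

The following is Theorem~1 of \cite{AMS14}. The assumption $L\le T$ made there will not be needed.

\begin{theorem}
\label{thm:main}
Given an instance and a feasible pair $(T,L)$, one can find in polynomial time a schedule of makespan at most $\min\{T+L/h,\,2T\}$, where $h=h(T)$.
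\end{theorem}

Write $\lambda=L/h$, and call machine $i$ {\em light} in $x$ if $\delta_i(x)\le\lambda$.

\begin{lemma}
\label{lem:light}
Suppose that $\lambda\le T$. Let $x$ be a feasible solution of $LP(T+\lambda)$ with total load at most $mL$ and with $t$ full machines. Then every job has at least $t$ legal light machines.
\end{lemma}

\begin{proof}
Let $b$ be the number of machines that are not light. They include the $t$ full machines, each of which has load $T+\lambda\ge2\lambda$. Therefore
\[
\lambda\cdot hm\;=\;mL\;\ge\;2\lambda t+\lambda(b-t)\;=\;\lambda(b+t).
\]
Every job has at least $hm$ legal machines, and at least $hm-b\ge t$ of them are light.
\qed
\end{proof}

\begin{algorithm}[H]
\caption{Direct rounding}
\label{alg:main}
\begin{enumerate}
\item Set $C=T+\lambda$ if $\lambda\le T$, and $C=T$ otherwise.
\item Compute an optimal extreme point $x$ of $LP(C)$.
\item Place each job $j$ that is not split on the machine $i$ with $x_{ij}=1$.\label{step:whole}
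\item Place the split jobs on distinct machines, each on a machine that is legal for it and light in $x$.\label{step:split}
\end{enumerate}
\end{algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
We run Algorithm~\ref{alg:main}. Since $(T,L)$ is feasible and $C\ge T$, the point $x$ exists and has total load at most $mL$. After Step~\ref{step:whole}, machine $i$ has load at most $\delta_i(x)\le C$.

Suppose that $\lambda\le T$, and let $t$ be the number of full machines. There are at most $t$ split jobs by Lemma~\ref{lem:extreme}, and each has at least $t$ legal light machines by Lemma~\ref{lem:light}. So Step~\ref{step:split} can be done greedily: each split job in turn takes any legal light machine that no earlier split job took. A machine that receives a split job ends with load at most $\lambda+T$. Every other machine has load at most $C=T+\lambda$.

Suppose now that $\lambda>T$. Then $C=T$, so all machines are light. By Lemma~\ref{lem:extreme}, the jobs in any set $S$ of split jobs have at least $|S|$ legal machines between them. By Hall's theorem \cite{H35}, the split jobs can therefore be given distinct legal machines, and Step~\ref{step:split} is a bipartite matching computation. Every load ends at most $2T$.

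In both cases all steps take polynomial time.
\qed

\medskip
The proof is now complete. We add two remarks on the bound itself.

\begin{remark}
The thesis \cite{M15} states the bound in terms of the makespan $T^*>0$ and average load $L^*$ of an optimal schedule, which are not given to the algorithm. This form follows as well. For each finite processing time $p$ with $h(p)>0$, minimize $T+L/h(p)$ over $(x,T,L)$, where $T\ge p$, the assignment $x$ uses only pairs with $p_{ij}\le p$, every load is at most $T$, and the total load is at most $mL$. This is a linear program, and it yields a feasible pair $(T,L)$ with $h(T)\ge h(p)$. Apply Theorem~\ref{thm:main} to each pair and keep the best schedule. If $p$ is the largest processing time not exceeding $T^*$, then $h(p)=h(T^*)$, and the optimal schedule with $(T^*,L^*)$ satisfies the constraints. Hence the makespan is at most $T^*+L^*/h(T^*)$.
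\end{remark}

\begin{remark}
Relative to the relaxation, the bound is nearly tight. Let $2\le r\le m$ and $0<a\le T-T/r$. Take $r+1$ jobs that can run only on machines $1,\dots,r$, with $p_{ii}=a$ and with $p_{ij}=T$ for $j\ne i$. Then $h=r/m$. Put job $i$ on machine $i$ for $i\le r$, and spread the last job evenly. This shows that $(T,L)$ is feasible for $L/h=a+T/r$. Any schedule puts two jobs on one machine, so its makespan is at least $T+a=T+L/h-T/(hm)$.
\end{remark}

\section{List Scheduling for the Restricted Assignment Problem}
\label{sec:restricted}

Assume now that $p_{ij}\in\{p_j,\infty\}$, and call machine $i$ legal for job $j$ if $p_{ij}$ is finite. Let $hm\ge1$ be the smallest number of legal machines of any job, let $L=\frac1m\sum_jp_j$, and let $p_{max}=\max_jp_j>0$. The guarantee below is obtained in \cite{AMS14} by a flow algorithm, in $O(m^2n)$ time. {\em List scheduling} takes the jobs in any order and puts each on a legal machine of smallest current load.

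\begin{theorem}
For restricted assignment, list scheduling runs in $O(mn)$ time and has makespan at most $p_{max}+L/h$. In particular, its approximation ratio is at most $1+q/h$, where $q=L/p_{max}$.
\end{theorem}

\begin{proof}
We follow Graham's argument \cite{G66}. When job $j$ is considered, the total load is at most $mL$. The job has at least $hm$ legal machines, so the least loaded of them has load at most $L/h$. After receiving $j$, that machine has load at most $L/h+p_{max}$. Each job takes $O(m)$ time to place. The ratio follows because the optimal makespan is at least $p_{max}$.
\qed
\end{proof}

\end{document}
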